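\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\vphi}{\varphi}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\op}{\mathrm{op}}

\title{Locally Private Instrumental Variable Regression:\\
Below Smoothness $d/2$, Unknown Singular Functions Cost Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the knowledge of the singular functions is worth in nonparametric instrumental regression under $\alpha$-local differential privacy, $\alpha\le1$. The regressor and the instrument are uniform on the $d$-dimensional torus. The response and the structural function are bounded, the latter has Sobolev smoothness $s$, and the operator smooths by exactly $t>d/2$ derivatives. Put $N=n\alpha^2$. With known bounded singular functions, one round of messages gives the squared risk $N^{-2s/(2s+2t+2d)}$. For $s>d/2$ this rate is also attained in one round, and is minimax, when they are unknown. For $s<d/2$ and unknown singular functions, the minimax rate for any fixed number of rounds is the slower $N^{-2s/(2t+3d)}$. A number of rounds of order $\log N$ is then necessary and sufficient to recover the first rate up to logarithmic factors. The lower bound holds for all private protocols, including those that question an individual repeatedly.
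\end{abstract}

\noindent\textbf{Subject Class. MSC-2020}: 62G05, 62G20, 62C20, 68P27.

\section*{Introduction}
In many economic models a response $Y$ depends on explanatory variables $X$ that are correlated with the disturbance. An instrument $W$ is then used to recover the structural function $\vphi$ in
\begin{equation}\label{model}
Y=\vphi(X)+U,\qquad \E(U|W)=0 .
\end{equation}
With $Th=\E(h(X)|W)$ and $r=\E(Y|W)$, this is the ill-posed equation $r=T\vphi$, in which both $r$ and $T$ are unknown. See \cite{NP03,HH05,DFFR11} for the general theory.

Loubes and Marteau \cite{LM09} proved an oracle inequality for this model when the singular functions of $T$ are known and only the singular values must be estimated. They also raised the objection that this may be a great deal to know. When the statistician sees the raw data, later work has been reassuring. Under link conditions, together with smoothness or stability conditions on the operator, the rate for a known operator is attained without such knowledge \cite{CR11}, and even adaptively \cite{CCK25}. Similar results hold in white noise models \cite{EK01,HR08}.

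There remains a difference in the amount of information these methods collect. With $m$ basis functions, the estimator of \cite{LM09} uses $2m$ empirical moments, and a general sieve estimator uses about $m^2$. This matters when information about individuals is rationed. Incomes, expenditures and medical treatments are sensitive data, and \emph{local differential privacy} requires each individual to randomize his or her record before releasing anything \cite{DJW18}. The statistician may proceed in several \emph{rounds}, choosing new questions in the light of earlier answers. Each round is a new wave of the survey, so one wants few of them.

In this paper we show that knowing the singular functions is then a substitute for interaction, and we find how much interaction it replaces. We consider bounded $Y$ and $\vphi$, uniform marginals on the $d$-dimensional torus, Sobolev smoothness $s$, degree of ill-posedness $t>d/2$ and privacy level $\alpha\le1$. Put $N=n\alpha^2$. With known bounded singular functions, one round gives the rate $N^{-2s/(2s+2t+2d)}$. For $s>d/2$ the same is true without them. For $s<d/2$, which includes smoothness one with three regressors, every protocol with $R$ rounds has maximal risk at least of order
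\[
N^{-\frac{2s}{2s+2t+2d}}+e^{-CR}N^{-\frac{2s}{2t+3d}} .
\]
One round attains $N^{-2s/(2t+3d)}$, and a clipped Landweber iteration attains the first term, up to logarithms, in $O(\log N)$ rounds. So no fixed number of rounds improves the exponent of a single round, while logarithmically many rounds do as well as knowing the operator. For positive operators the displayed bound is attained for every $R$, up to the values of the constants.

Whether interaction helps is a basic question about local privacy. It does not help in many problems of distribution estimation \cite{DJW18,LCH26}. It improves the rates for quadratic functionals and for goodness-of-fit testing \cite{BRS23,BB20}, where a fixed number of stages suffices. Separations between $R$ and $R+1$ rounds were obtained in \cite{JMR20} for pointer chasing, a combinatorial problem from communication complexity \cite{NW93}. Lower bounds on the number of rounds in private convex optimization were given in \cite{STU17} for algorithms restricted to certain oracles. Lower bounds for solving linear systems \cite{NY83,BHSW20} likewise assume access through gradients or matrix-vector products. We know of no earlier minimax theory for locally private nonparametric instrumental regression. Nor do we know of a classical estimation problem whose minimax exponent was shown to require an unbounded number of rounds against arbitrary private protocols.

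Our lower bound follows the round elimination scheme of pointer chasing, with vectors as pointers and Gaussian matrices as the maps. The main new step is to measure in Wasserstein distance what has been learned. This loses only a constant factor per round.

The paper is organized as follows. Section~\ref{s:model} describes the protocols and builds the estimators. Section~\ref{s:main} gives the assumptions, the risk bounds and the rates. Section~\ref{s:lemmas} contains the technical lemmas, and Section~\ref{s:proofs} the proofs.

\section{Private inverse problem for IV regression}\label{s:model}
Individual $i$ holds $O_i=(Y_i,X_i,W_i)$, and $O_1,\dots,O_n$ are i.i.d.\ from \eqref{model}. Each of $X$ and $W$ is uniform on $\TT^d=\R^d/\mathbb{Z}^d$. Thus $T$ acts on $L^2(\TT^d)$, with norm $\|\cdot\|$, and
\[
\langle Th,g\rangle=\E[h(X)g(W)],\qquad \langle r,g\rangle=\E[Yg(W)].
\]
We write $(\lambda_k,\phi_k,\psi_k)_{k\ge1}$ for the singular value decomposition of $T$, with $\lambda_k$ nonincreasing.

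Let $(e_k)$ be the real trigonometric basis, let $\omega_k\in\mathbb{Z}^d$ be the frequency of $e_k$, and put $\nu_k=(1+|\omega_k|^2)^{1/2}$. Define $De_k=\nu_ke_k$ and the Sobolev norms $\|h\|_a=\|D^ah\|$, $a\in\R$. The symbol $\|\cdot\|_\infty$ is reserved for the supremum norm. Let $\Pi_M$ be the orthogonal projection on $V_M=\mathrm{span}\{e_k:|\omega_k|_\infty\le M\}$. We use the following classical facts, valid for $M\ge2$, $t>0$, $h\in V_M$ and bounded $g$:
\begin{equation}\label{trig}
\begin{gathered}
\|h\|_\infty\le CM^{d/2}\|h\|,\qquad \|D^th\|_\infty\le CM^t\|h\|_\infty,\\
\|\Pi_Mg\|_\infty\le C(\log M)^d\|g\|_\infty .
\end{gathered}
\end{equation}
Moreover $\|h\|_\infty$ is at most twice the maximum of $|h|$ over a fixed grid of $CM^d$ points. The parameter set is
\[
\Theta=\{h:\ \|h\|_s\le1,\ \|h\|_\infty\le1\},
\]
a compact convex subset of $L^2$. The constants $s,t,\kappa$ used below are those of the assumptions in Section~\ref{s:main}.

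\medskip\noindent\textbf{Protocols.}
A protocol with $R$ rounds starts from public randomness $Z_0$, independent of the data. In round $j$ the individuals simultaneously publish messages $Z_{i,j}$. Given the data and the earlier messages $Z_{<j}$, these are independent, with densities $q_{i,j}(\cdot\,|O_i,Z_{<j})$ with respect to fixed measures on arbitrary standard Borel spaces. An individual may speak in every round. For a transcript $z$ put
\[
Q_i(z|o)=\prod_{j=1}^Rq_{i,j}(z_{i,j}|o,z_{<j}).
\]
The protocol is \emph{$\alpha$-private} if $Q_i(z|o)\le e^\alpha Q_i(z|o')$ for all $i,z,o,o'$. An estimator is a function of the transcript. For a class $\mathcal{Q}$ of laws, set
\[
\cR_R(\mathcal{Q})=\inf\ \sup_{P\in\mathcal{Q}}\E\|\hat\vphi-\vphi\|^2,
\]
where the infimum runs over $\alpha$-private protocols with $R$ rounds and over estimators. Throughout, $0<\alpha\le1$ and $N=n\alpha^2\ge3$.

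In our own protocols each individual speaks once, using a Gaussian form of the mechanism of \cite{DJW18}. To release a vector $v$ known to satisfy $\|v\|\le\rho$, draw a standard Gaussian vector $G$, then a sign $\varepsilon\in\{-1,1\}$, and publish $Z$, where
\begin{equation}\label{mech}
\E(\varepsilon|G,v)=\tanh(\alpha/2)\frac{\|v\|}{\rho}\,\mathrm{sign}\langle v,G\rangle,
\qquad Z=\frac{\rho\sqrt{\pi/2}}{\tanh(\alpha/2)}\,\varepsilon G .
\end{equation}
Let $b$ be a bounded function of the record. If a group of individuals releases the vectors $(b(O_i)e_k(W_i))_{e_k\in V_M}$, the average of their messages is unbiased for the coefficients of $\Pi_M\E(b|W)$. We call it the \emph{private estimate} of this function. The same applies with $X$ in place of $W$.

\medskip\noindent\textbf{One-round estimators.}
Suppose first that the singular functions are known and uniformly bounded. Each individual releases $(Y\psi_k(W),\phi_k(X)\psi_k(W))_{k\le M^d}$. The averages $\hat r_k,\hat\lambda_k$ are private versions of the statistics of \cite{LM09}. Put
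\begin{equation}\label{Fknown}
\hat F(h)=\sum_{k\le M^d}\bigl(\hat r_k-\hat\lambda_k\langle h,\phi_k\rangle\bigr)\psi_k .
\end{equation}
If the singular functions are unknown, each individual releases the array of all $Ye_k(W)$ and $\nu_l^{-s}e_l(X)e_k(W)$ with $e_k,e_l\in V_M$. Denoting the averages by $\hat r_k$ and $\hat t_{kl}$, put
\begin{equation}\label{Funknown}
\hat F(h)=\sum_k\Bigl(\hat r_k-\sum_l\hat t_{kl}\,\nu_l^s\langle h,e_l\rangle\Bigr)e_k .
\end{equation}
In both cases $\hat F(h)$ estimates $r-Th$, and we let $\hat\vphi$ minimize $\|\hat F(h)\|$ over $\Theta$.

\medskip\noindent\textbf{Iterative estimator.}
The second method never estimates $T$. It only asks the individuals to apply $T$ or $T^*$ to one function at a time. Write $[h]_\tau=\max(-\tau,\min(h,\tau))$ and set
\[
q=1-\frac1{4\kappa^4},\quad \bar q=\frac{1+q}2,\quad
J=2\Bigl\lceil\frac{\log N}{\log(1/\bar q)}\Bigr\rceil,\quad
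\tau_j=\bar q^{\,j-J}(\log N)^{d+1}.
\]
Take $M=\lceil N^{1/(2s+2t+2d)}\rceil$ and $K=\lceil(2\kappa^2)^{1/s}(1+dM^2)^{1/2}\rceil$. Form $2J$ groups of $\lfloor n/(2J)\rfloor$ individuals. Starting from $h_0=0$, compute for $j=0,\dots,J-1$
\begin{equation}\label{landweber}
\begin{aligned}
z_j&=D^t\bigl(\text{private estimate of }\Pi_K\E(Y-h_j(X)|W)\bigr),\\
g_j&=D^t\Pi_K[z_j]_{\tau_j},\\
p_j&=\text{private estimate of }\Pi_M\E(g_j(W)|X),\\
h_{j+1}&=\Pi_M[h_j+\kappa^{-2}p_j]_{\tau_j}.
\end{aligned}
\end{equation}
Each private estimate uses a new group and one round. The estimator is $\vphi^\star=[h_J]_1$.

The clipping is needed because privacy noise scales with the supremum norm of the function queried, and an iterate with a small $L^2$ error can have high peaks. The early levels $\tau_j$ are so large that they do not disturb convergence. The later ones decrease slowly enough for the iteration to forget the noise of the earlier rounds.

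\section{Main results}\label{s:main}
Fix $s>0$, $t>d/2$ and $\kappa\ge4$. Let $\cP$ be the class of laws of Section~\ref{s:model} that satisfy the following assumptions.
\begin{description}
\item[Bounded response:] $|Y|\le1$ almost surely.
\item[Regularity:] $\vphi\in\Theta$.
\item[Degree of ill-posedness:] for all $a\in[-t,s]$ and all $h\in L^2$ with $\|h\|_a<\infty$,
\begin{equation}\label{link}
\kappa^{-1}\|h\|_a\le\|Th\|_{a+t}\le\kappa\|h\|_a .
\end{equation}
\end{description}
Condition \eqref{link} says that $T$ smooths by exactly $t$ derivatives. The case $a=-t$ is the two-sided link condition of \cite{CR11}. By the min-max principle it gives $\lambda_k\asymp k^{-t/d}$, so $t>d/2$ means that $(X,W)$ has a square integrable density. For $s\le t$ the L\"owner--Heinz inequality gives
\begin{equation}\label{heinz}
\sum_k\lambda_k^{-2s/t}\langle h,\phi_k\rangle^2\asymp\|h\|_s^2 .
\end{equation}
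In that range the decay and regularity conditions of \cite{LM09} therefore hold, with indices $t/d$ and $s/d$.

We single out two subclasses. In $\cP_+$ the operator is self-adjoint and nonnegative, so that $\phi_k=\psi_k$, but these functions are unknown. In $\cP(\phi,\psi)$ the singular functions are two given systems, bounded by a constant $C_1$. Below, $c$ and $C$ denote positive constants that depend only on $s,t,d,\kappa$, and on $C_1$ where it appears. They may change from line to line.

\subsection{Risk bounds}
\begin{thm}\label{t:upper}
Under the assumptions above, the following bounds hold.
\begin{enumerate}
\item[(i)] With known bounded singular functions, $\cR_1(\cP(\phi,\psi))\le CN^{-\frac{2s}{2s+2t+2d}}$.
\item[(ii)] With unknown singular functions and one round,
\[
\cR_1(\cP)\le C\begin{cases}
N^{-\frac{2s}{2s+2t+2d}},&s>d/2,\\
(N/\log N)^{-\frac{2s}{2t+3d}},&s=d/2,\\
N^{-\frac{2s}{2t+3d}},&s<d/2 .
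\end{cases}
\]
\item[(iii)] If $R\ge C\log N$, then $\cR_R(\cP)\le C(\log N)^{4d+3}N^{-\frac{2s}{2s+2t+2d}}$.
\item[(iv)] If $s<d/2$, then for every $R\ge1$,
\[
\cR_R(\cP_+)\le C\Bigl(N^{-\frac{2s}{2s+2t+2d}}+e^{-cR}N^{-\frac{2s}{2t+3d}}\Bigr).
\]
\end{enumerate}
\end{thm}

The next theorem is the main result. It shows that no choice of questions or mechanisms can reduce the order of the number of rounds in (iii) and (iv) when $s<d/2$.

\begin{thm}\label{t:lower}
Under the assumptions above, for every $R\ge1$,
\[
\cR_R(\cP)\ge\cR_R(\cP_+)\ge c\Bigl(N^{-\frac{2s}{2s+2t+2d}}+e^{-CR}N^{-\frac{2s}{2t+3d}}\Bigr).
\]
The first term is already a lower bound when $T$ is a suitable known convolution operator, whose singular functions are the $e_k$.
\end{thm}

The second term has the following origin. The least favourable operators contain random matrices $B_1,\dots,B_{R+1}$. The successive blocks of coefficients of $\vphi$ are, up to scaling, $v_0$, $B_1v_0$, $B_2B_1v_0$, and so on. The sample may be large enough to compute $B_\ell v$ privately for a given vector $v$, but it is too small to learn $B_\ell$. Questions about $B_\ell$ are therefore of little use until the preceding block is known, and each round uncovers at most one more block.

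\subsection{Rates of convergence}
\begin{cor}\label{c:rates}
Let $s<d/2<t$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] For each fixed $R$, $\cR_R(\cP)\asymp N^{-\frac{2s}{2t+3d}}$.
\item[(b)] If $R=o(\log N)$, then $\cR_R(\cP)=N^{-\frac{2s}{2t+3d}+o(1)}$.
\item[(c)] If $R\ge C\log N$, then $\cR_R(\cP)=N^{-\frac{2s}{2s+2t+2d}+o(1)}$ and $\cR_R(\cP_+)\asymp N^{-\frac{2s}{2s+2t+2d}}$.
\end{enumerate}
If instead $s>d/2$ and $t>d/2$, then $\cR_R(\cP)\asymp N^{-\frac{2s}{2s+2t+2d}}$ uniformly in $R\ge1$.
\end{cor}

\begin{rem}
Two-stage least squares, Tikhonov regularization and spectral cut-off use one round when they are computed from privatized moment matrices. Adding a pilot stage or a fixed number of correction steps keeps $R$ bounded. For $s<d/2$, all these methods lose a power of $N$ against \eqref{landweber}, whatever mechanism is used.
\end{rem}

To conclude, in this model the knowledge assumed in \cite{LM09} does not change the private rate above smoothness $d/2$. Below that threshold it saves either a power of the sample size or a logarithmic number of survey waves. Some questions remain open. Our procedures use $s,t,\kappa$, so they are not adaptive. We have not decided whether the logarithms in Theorem~\ref{t:upper}(ii) and (iii) are needed, nor found the best constant in the exponent $cR$. The cases $t\le d/2$ and $\alpha>1$ are not covered.

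\section{Technical lemmas}\label{s:lemmas}
A variable $\xi$ is $\sigma$-sub-Gaussian if $\E e^{x\xi}\le e^{x^2\sigma^2/2}$ for all real $x$. The standard facts we use about such variables and about Gaussian matrices are in \cite{V18}. We write $\gamma_p$ for the standard Gaussian law on $\R^p$ and $\cW$ for the quadratic Wasserstein distance. Recall that $\cW^2(\cdot,\gamma_p)$ is convex under mixtures. Matrices carry the Frobenius norm $\|\cdot\|_F$ unless otherwise stated.

\begin{lem}\label{l:mech}
The mechanism \eqref{mech} is $\alpha$-private. If $\bar Z$ is the average of $n'$ releases of i.i.d.\ vectors $v$ with $\|v\|\le\rho$, then $\langle\bar Z-\E v,u\rangle$ is $C\rho\|u\|/\sqrt{n'\alpha^2}$-sub-Gaussian for every $u$.
\end{lem}
\begin{proof}
Put $a=\tanh(\alpha/2)$. Given $v$, the density of $\varepsilon G$ with respect to the Gaussian law is $1+a\rho^{-1}\|v\|\,\mathrm{sign}\langle v,\cdot\rangle$. It lies in $[1-a,1+a]$, and $(1+a)/(1-a)=e^\alpha$. Since $\E|G_1|=\sqrt{2/\pi}$, we have $\E(Z|v)=v$. Finally $|\langle Z,u\rangle|\le C\rho\alpha^{-1}|\langle G,u\rangle|$. Centering and averaging give the claim.
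\end{proof}

In particular, let $\zeta$ be the error of a private estimate of $\Pi_M\E(b|W)$ or $\Pi_M\E(b|X)$, with $|b|\le\tau$, from $n'$ individuals. Then for every $g$,
\begin{equation}\label{query}
\langle\zeta,g\rangle\ \text{ is }\ C\tau M^{d/2}\|g\|/\sqrt{n'\alpha^2}\text{-sub-Gaussian}.
\end{equation}

The next lemma limits how far a private transcript can move a Gaussian prior. The Fisher information bound in its proof is of the kind given in \cite{BCO20}. We combine it with the inequalities of Gross \cite{G75} and Talagrand \cite{T96}, which together state that
\begin{equation}\label{gt}
\cW^2(f\gamma_p,\gamma_p)\le2\int f\log f\,d\gamma_p\le\int\|\nabla\log f\|^2f\,d\gamma_p
\end{equation}
for every positive Lipschitz probability density $f$ with respect to $\gamma_p$.

\begin{lem}\label{l:info}
Let $\theta\sim\gamma_p$. Given $\theta$, let the records be independent, with $O_i\sim P_{i,\theta}$. Assume that each map $\theta\mapsto P_{i,\theta}$ takes its values in a finite-dimensional space of signed measures and is $\eta$-Lipschitz for the total variation norm. Then the transcript $Z$ of any $\alpha$-private protocol satisfies
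\[
\E\,\cW^2\bigl(\Law(\theta|Z),\gamma_p\bigr)\le4N\eta^2 .
\]
\end{lem}
\begin{proof}
Condition on $Z_0$. The density of $Z$ is $\prod_im_i(z,\theta)$, where $m_i=\int Q_i(z|o)P_{i,\theta}(do)$. The function $Q_i(z|\cdot)$ exceeds its infimum by at most $e^\alpha-1\le2\alpha$ times that infimum. Hence $\theta\mapsto\log m_i$ is $2\alpha\eta$-Lipschitz, except for transcripts of zero density.

Fix a point $\theta$ at which all the maps $P_{i,\theta}$ are differentiable; almost every point has this property. The scores $S_i=\nabla\log m_i$ satisfy $\|S_i\|\le2\alpha\eta$. For $i\ne i'$,
\[
\E_\theta\langle S_i,S_{i'}\rangle=\int\Bigl\langle\int Q_i\,d\nabla P_{i,\theta},\int Q_{i'}\,d\nabla P_{i',\theta}\Bigr\rangle\prod_{l\ne i,i'}m_l\ dz=0 .
\]
Indeed $\prod_lQ_l(z|o_l)$ integrates to one in $z$, and each component of $\nabla P_{i,\theta}$ has total mass zero. Thus $\E_\theta\|\sum_iS_i\|^2\le4N\eta^2$. Apply \eqref{gt} to the posterior density, whose logarithmic gradient is $\sum_iS_i$, and take expectations.
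\end{proof}

We now come to the round elimination. For an $m\times m$ matrix $A$, let $B(A)$ be the projection of $A/\sqrt m$ on the convex set $\{\|B\|_\op\le3\}$. It is obtained by capping the singular values at $3$, and it is $m^{-1/2}$-Lipschitz in $A$.

\begin{lem}\label{l:rounds}
Let $A_1,\dots,A_{R+1}$ be independent $m\times m$ standard Gaussian matrices. Fix $v_0$ with $\|v_0\|=\sqrt m$, and put $v_\ell=B(A_\ell)v_{\ell-1}$. Give each individual a fixed label in $\{1,\dots,R+1\}$. Assume that the records are independent given the matrices, and that the law of a record with label $\ell$ depends only on $A_\ell$. Let $Z$ be the transcript of a protocol with $R$ rounds such that
\[
\E\,\cW^2\bigl(\Law(A_\ell|Z),\gamma_{m^2}\bigr)\le\cI\qquad\text{for all }\ell .
\]
Then
\[
\E\,\cW^2\bigl(\Law(v_{R+1}|Z),\gamma_m\bigr)\le9^{R+1}\bigl(1+\sqrt{\cI/m}\bigr)^2 .
\]
\end{lem}
\begin{proof}
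For a law $\mu$ on matrices and $v\in\R^m$, let $\Phi(\mu,v)$ be the Wasserstein distance between $\gamma_m$ and the law of $B(A)v$ under $A\sim\mu$. It is $3$-Lipschitz in $v$. We first show that
\begin{equation}\label{fresh}
\Bigl(\int\Phi(\mu,g)^2\gamma_m(dg)\Bigr)^{1/2}\le\frac{\cW(\mu,\gamma_{m^2})}{\sqrt m}+3 .
\end{equation}
Let $G\sim\gamma_{m^2}$. Since $\E\|G\|_\op\le2\sqrt m$ and $\mathrm{Var}\|G\|_\op\le1$, we have $\E\|B(G)-G/\sqrt m\|_\op^2\le1/m$. Also $Gv/\sqrt m$ is Gaussian with covariance $\|v\|^2I/m$. Hence
\begin{equation}\label{prior}
\Phi(\gamma_{m^2},v)\le\|v\|/\sqrt m+\bigl|\|v\|-\sqrt m\bigr| .
\end{equation}
The right side has norm at most $1+\sqrt2$ in $L^2(\gamma_m)$. Now couple $A\sim\mu$ and $G$ optimally, and take $g\sim\gamma_m$ independent of both. Then
\[
\E\|(B(A)-B(G))g\|^2=\E\|B(A)-B(G)\|_F^2\le\cW^2(\mu,\gamma_{m^2})/m,
\]
and \eqref{fresh} follows by the triangle inequality.

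Let $\cF_j$ be generated by $Z_0$ and the first $j$ rounds, and put
\[
\Delta_j^2=\E\,\cW^2\bigl(\Law(v_{j+1}|\cF_j),\gamma_m\bigr).
\]
By \eqref{prior}, $\Delta_0\le1$. Fix $1\le j\le R$. For each label $\ell$, consider the triple formed by $A_\ell$, the records with label $\ell$, and the messages sent by their owners in round $j$. The density of the transcript given the records is a product over individuals. These $R+1$ triples are therefore independent given $\cF_{j-1}$.

Let $\cG$ be generated by $\cF_{j-1}$ and the messages of round $j$ with label $j+1$, and put $\mu=\Law(A_{j+1}|\cG)$. The conditional independence gives
\[
\Law(A_{j+1}|\cF_j,A_1,\dots,A_j)=\mu,\qquad \Law(v_j|\cG)=\Law(v_j|\cF_{j-1}).
\]
By the first identity and convexity, $\Delta_j^2\le\E\,\Phi(\mu,v_j)^2$. By the second, we can couple $v_j$ with a vector $g$ that has law $\gamma_m$ given $\cG$ and satisfies $\E\|v_j-g\|^2=\Delta_{j-1}^2$. In particular $g$ is independent of $\mu$. Since $\cG\subset\cF_R$, convexity also gives $\E\,\cW^2(\mu,\gamma_{m^2})\le\cI$. Using the Lipschitz property and \eqref{fresh}, we obtain
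\[
\Delta_j\le3\Delta_{j-1}+\bigl(\E\,\Phi(\mu,g)^2\bigr)^{1/2}\le3\Delta_{j-1}+\sqrt{\cI/m}+3 .
\]
Iterating gives $\Delta_R\le3^{R+1}(1+\sqrt{\cI/m})$.
\end{proof}

\begin{lem}\label{l:noest}
Let $m\ge100$ and suppose that $\E\,\cW^2(\Law(v|\cF),\gamma_m)\le m/200$. Then every $\cF$-measurable $\hat v$ satisfies $P(\|\hat v-v\|\ge\sqrt m/2)\ge3/4$.
\end{lem}
\begin{proof}
Couple $v$ optimally, given $\cF$, with $g\sim\gamma_m$ independent of $\cF$. Markov's inequality gives $P(\|v-g\|>\sqrt m/4)\le0.08$. By the inequalities of Anderson and Chebyshev,
\[
P(\|g-\hat v\|\le3\sqrt m/4)\le P(\|g\|^2\le9m/16)\le11/m\le0.11 .\qedhere
\]
\end{proof}

\section{Proofs}\label{s:proofs}
\textsc{Proof of Theorem~\ref{t:upper}.} The zero estimator has risk at most $1$, so we may assume that $N$ is large.

\medskip\noindent\emph{Parts (i) and (ii).} Put $\epsilon=\sup_{h\in\Theta}\|\hat F(h)-T(\vphi-h)\|$. The definition of $\hat\vphi$ and \eqref{link} give
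\[
\|\hat\vphi-\vphi\|_{-t}\le\kappa\|T(\vphi-\hat\vphi)\|\le2\kappa\epsilon .
\]
Also $\|\hat\vphi-\vphi\|_s\le2$. Splitting the frequencies at $\nu_k=M$ shows that
\begin{equation}\label{oneround}
\E\epsilon^2\le CM^{-2s-2t}\quad\Longrightarrow\quad\E\|\hat\vphi-\vphi\|_a^2\le CM^{2a-2s}\ \text{ for }-t\le a\le0 .
\end{equation}

Consider \eqref{Funknown}. We have $\E\hat F(h)=\Pi_MT(\vphi-\Pi_Mh)$. By \eqref{link} with $a=s$ and with $a=-t$, this is within $3\kappa M^{-s-t}$ of $T(\vphi-h)$. The released array has squared norm at most $CM^d\Sigma_M$, where $\Sigma_M=\sum_{e_l\in V_M}\nu_l^{-2s}$. View the error of its average as a matrix with $\dim V_M$ rows and $1+\dim V_M$ columns. By Lemma~\ref{l:mech}, its bilinear form at any two unit vectors is $C(M^d\Sigma_M/N)^{1/2}$-sub-Gaussian. A union bound over nets of the two unit spheres shows that its squared operator norm has mean at most $CM^{2d}\Sigma_M/N$. The stochastic error of $\hat F(h)$ is this matrix applied to a vector of norm at most $\sqrt2$. Therefore
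\[
\E\epsilon^2\le C\bigl(M^{-2s-2t}+M^{2d}\Sigma_M/N\bigr).
\]
In the three cases of (ii), $\Sigma_M$ is of order $1$, $\log M$ and $M^{d-2s}$. We take respectively $M^{2s+2t+2d}\asymp N$, $M^{2t+3d}\asymp N/\log N$ and $M^{2t+3d}\asymp N$. Then \eqref{oneround} proves (ii).

For (i), the case $s>d/2$ follows from (ii), so let $s\le d/2<t$ and consider \eqref{Fknown}. By \eqref{heinz} and $\lambda_k\asymp k^{-t/d}$,
\[
\sum_{k>M^d}\lambda_k^2\langle\vphi-h,\phi_k\rangle^2\le CM^{-2s-2t}\qquad(h\in\Theta).
\]
The released vector has $2M^d$ coordinates and squared norm at most $CM^d$. Its average thus has mean squared error at most $CM^{2d}/N$. Since $|\langle h,\phi_k\rangle|\le1$, we get $\E\epsilon^2\le C(M^{-2s-2t}+M^{2d}/N)$. Take $M^{2s+2t+2d}\asymp N$ and apply \eqref{oneround}.

\medskip\noindent\emph{Part (iii).} We analyse \eqref{landweber}, which uses $2J\le C\log N$ rounds. Let $H=D^t\Pi_KT$, viewed as a map from $V_M$ to $L^2$. Its adjoint is $H^*=\Pi_MT^*D^t\Pi_K$. For $h\in V_M$, the choice of $K$ gives
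\[
\|(I-\Pi_K)Th\|_t\le\kappa K^{-s}\|h\|_s\le\|h\|/(2\kappa).
\]
By \eqref{link} with $a=0$, the singular values of $H$ lie in $[1/(2\kappa),\kappa]$. Hence $\|I-\kappa^{-2}H^*H\|_\op\le q$.

Put $\vphi_M=\Pi_M\vphi$ and $b=D^t\Pi_KT(\vphi-\vphi_M)$, so that $\|b\|\le\kappa M^{-s}$. Then
\[
z_j=b+H(\vphi_M-h_j)+\zeta_j,\qquad p_j=H^*[z_j]_{\tau_j}+\zeta_j',
\]
with errors $\zeta_j\in V_K$ and $\zeta_j'\in V_M$. By \eqref{trig}, $1+\|h_j\|_\infty\le C\tau_j(\log N)^d$ and $\|g_j\|_\infty\le CM^t\tau_j(\log N)^d$. Put $\sigma=M^{-s}(\log N)^{d+1/2}$. By \eqref{query} and the choice of $M$, the variables $\langle\zeta_j,g\rangle$ and $\langle\zeta_j',g\rangle$ are $C\sigma\tau_jM^{-d/2}\|g\|$-sub-Gaussian given the earlier rounds.

We first study the noise that the iteration would carry without clipping:
\[
\xi_0=0,\qquad \xi_{j+1}=(I-\kappa^{-2}H^*H)\xi_j+\kappa^{-2}(H^*\zeta_j+\zeta_j').
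\]
For fixed $g$, the variable $\langle\xi_j,g\rangle$ is a sum of martingale differences. Since $q<\bar q$, we have $\sum_{i<j}q^{2(j-1-i)}\tau_i^2\le C\tau_j^2$. So $\langle\xi_j,g\rangle$ is $C\sigma\tau_jM^{-d/2}\|g\|$-sub-Gaussian, and in particular
\begin{equation}\label{xiJ}
\E\|\xi_J\|^2\le C\sigma^2\tau_J^2=CM^{-2s}(\log N)^{4d+3}.
\end{equation}
Point evaluations on $V_K$ have norm at most $CM^{d/2}$. Thus the values of $\zeta_j$, $\xi_{j+1}$ and $H\xi_j$ at any point are $C\sigma\tau_j$-sub-Gaussian. Moreover $\|\vphi_M\|_\infty\le\tau_j/4$ by \eqref{trig}. A union bound over a grid shows that, with probability at least $1-CJM^de^{-c/\sigma^2}\ge1-1/N$,
\begin{equation}\label{flat}
\|\zeta_j-H\xi_j\|_\infty\le\tau_j/2,\qquad\|\vphi_M+\xi_{j+1}\|_\infty\le\tau_j/2\qquad(0\le j<J).
\end{equation}

Work on this event, and put $\delta_j=h_j-\vphi_M-\xi_j\in V_M$. If $\|u\|_\infty\le\tau$, then $[u+v]_\tau=u+\chi v$ for a function $\chi$ with values in $[0,1]$, because clipping is monotone and $1$-Lipschitz. Applying this twice, we find functions $\chi_j,\chi_j'$ with values in $[0,1]$ such that
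\begin{align*}
[z_j]_{\tau_j}&=\zeta_j-H\xi_j+\chi_j(b-H\delta_j),\\
\delta_{j+1}&=\Pi_M\chi_j'\bigl(\delta_j+\kappa^{-2}H^*\chi_j(b-H\delta_j)\bigr).
\end{align*}
The operator $I-\kappa^{-2}H^*\chi_jH$ is self-adjoint with spectrum in $[0,1]$. Consequently
\begin{equation}\label{nonexp}
\|\delta_{j+1}\|\le\|\delta_j\|+M^{-s}.
\end{equation}
As $\|\delta_0\|\le1$, all the $\|\delta_j\|$ are at most $2$.

For $j<J/2$ we have $\tau_j\ge N$. The functions $b-H\delta_j$ and $\delta_j+\kappa^{-2}H^*(b-H\delta_j)$ have supremum norm at most $CM^{d/2}\le\tau_j/2$. By \eqref{flat} no clipping occurs in these steps, so $\|\delta_{j+1}\|\le q\|\delta_j\|+M^{-s}$. Hence $\|\delta_{J/2}\|\le CM^{-s}$, and \eqref{nonexp} gives $\|\delta_J\|\le CJM^{-s}$. Finally
\[
\|\vphi^\star-\vphi\|\le\|h_J-\vphi\|\le M^{-s}+\|\xi_J\|+\|\delta_J\|,
\]
while $\|\vphi^\star-\vphi\|\le2$ outside the event \eqref{flat}. With \eqref{xiJ}, this proves (iii).

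\medskip\noindent\emph{Part (iv).} On $\cP_+$, condition \eqref{link} with $a=-t$ and the L\"owner--Heinz inequality give $\kappa^{-1}D^{-t}\le T\le\kappa D^{-t}$. So $I-\kappa^{-1}D^tT$ has norm at most $q_0=1-\kappa^{-2}$ for $\|\cdot\|_{-t/2}$. Put $R_0=\lceil\log n/(2\log(1/q_0))\rceil$, and suppose first that $R\le R_0$.

In round one, compute the estimator of (ii) from half of the sample and call it $h_1$. By \eqref{oneround}, $\E\|h_1-\vphi\|_{-t/2}^2\le CM_0^{-2s-t}$, where $M_0=N^{1/(2t+3d)}$. Let $M^{2s+2t+2d}\asymp N$. In round $j=2,\dots,R$, use $\lfloor(1-q_0)q_0^{R-j}n/2\rfloor$ new individuals, a number of order at least $\sqrt n$. They give a private estimate $\Pi_MT(\vphi-h_{j-1})+\zeta_j$ of $\Pi_M\E(Y-h_{j-1}(X)|W)$. Let $h_j$ be the projection on $\Theta$, for $\|\cdot\|_{-t/2}$, of
\[
h_{j-1}+\kappa^{-1}D^t\bigl(\Pi_MT(\vphi-h_{j-1})+\zeta_j\bigr).
\]
With $\delta_j=h_j-\vphi$, this function differs from $\vphi$ by
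\[
\Pi_M(I-\kappa^{-1}D^tT)\delta_{j-1}+(I-\Pi_M)\delta_{j-1}+\kappa^{-1}D^t\zeta_j .
\]
Since $\vphi\in\Theta$ and $\|\delta_{j-1}\|_s\le2$, it follows that
\[
\|\delta_j\|_{-t/2}\le q_0\|\delta_{j-1}\|_{-t/2}+2M^{-s-t/2}+\|\zeta_j\|_{t/2}.
\]
As $|Y-h_{j-1}(X)|\le2$, \eqref{query} gives $\E\|\zeta_j\|_{t/2}^2\le Cq_0^{j-R}M^{t+2d}/N\le Cq_0^{j-R}M^{-2s-t}$. By Minkowski's inequality,
\[
\E\|\delta_R\|_{-t/2}^2\le C\bigl(q_0^{2R}M_0^{-2s-t}+M^{-2s-t}\bigr).
\]
Interpolation gives $\|\delta_R\|^2\le C(\|\delta_R\|_{-t/2}^2)^{2s/(2s+t)}$, and (iv) follows from Jensen's inequality. If $R>R_0$, use only $R_0$ rounds and note that $q_0^{2R_0}\le1/N\le CM^{-2s-t}$.\hfill$\Box$

\bigskip\noindent
\textsc{Proof of Theorem~\ref{t:lower}.} The proof has four steps. The first treats a known operator. The others construct a random operator, check that it belongs to the model with high probability, and apply the round elimination.

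The operator $D^{-t}$ is a mixture of heat kernels, hence a convolution with a probability density. Let $T_0$ be the average of $D^{-t}$ and the projection on the constants. It is the conditional expectation operator of a joint density $f_0(x-w)$ with $f_0\ge1/2$. It satisfies $T_0e_k=\nu_k^{-t}e_k/2$ for nonconstant $e_k$, and
\begin{equation}\label{T0}
\tfrac12\|h\|_a\le\|T_0h\|_{a+t}\le\|h\|_a\qquad\text{for all }a .
\end{equation}
For large $M$, the band $\mathcal{B}=\{k:M\le\nu_k\le2M\}$ has cardinality of order $M^d$. In all the laws below, $Y\in\{-1,1\}$ and $\E(Y|X,W)$ is a function of $W$. Model \eqref{model} holds when that function equals $T\vphi$. We denote by $C_*$ a sufficiently large constant.

\medskip\noindent\emph{Step 1: a known operator.} Take $T=T_0$, $M=C_*N^{1/(2s+2t+2d)}$, $m=|\mathcal{B}|$ and
\[
\vphi=\beta\sum_{k\in\mathcal{B}}\theta_ke_k,\qquad\theta\sim\gamma_m,\qquad\beta=\tfrac12(2M)^{-s}m^{-1/2}.
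\]
Let $\E(Y|X,W)$ be the $L^2$ projection of $T_0\vphi$ on the convex set of functions in $\mathrm{span}\{e_k:k\in\mathcal{B}\}$ that are bounded by $1$. Lemma~\ref{l:info} applies with $\eta=\beta M^{-t}$, and $4N\eta^2\le m/200$ for large $C_*$. By Lemma~\ref{l:noest}, any estimator has $\|\hat\vphi-\vphi\|\ge cM^{-s}$ with probability at least $3/4$.

Each value $\vphi(x)$ is $CM^{-s}$-sub-Gaussian, and $\|\vphi\|_s\le1$ when $\|\theta\|\le2\sqrt m$. A union bound over a grid shows that $\vphi\in\Theta$ with probability at least $3/4$. In that case $\|T_0\vphi\|_\infty\le1$, the projection has no effect, and the law belongs to $\cP_+$. The maximal risk is therefore at least $cM^{-2s}$. This is the first term of the theorem.

\medskip\noindent\emph{Step 2: a random operator.} Put
\[
L=R+1,\qquad M=C_*^RN^{1/(2t+3d)},\qquad m=\lfloor|\mathcal{B}|/(L+1)\rfloor .
\]
Then $M\ge C_*$, $L\le2\log M$ and $m\asymp M^d/L$. Any condition that holds for large $M$ can thus be secured by the choice of $C_*$, uniformly in $R$ and $N$.

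Choose disjoint blocks $I_0,\dots,I_L\subset\mathcal{B}$ of size $m$. Identify the span $V$ of the corresponding $e_k$ with $(\R^m)^{L+1}$. Let $v_0$ be uniform on $\{-1,1\}^m$, and let $A_1,\dots,A_L$ be standard Gaussian $m\times m$ matrices, all independent. Put $B_\ell=B(A_\ell)$ and $v_\ell=B_\ell v_{\ell-1}$, so that $\|v_\ell\|\le3^\ell\sqrt m$.

Define the block shift $S$ on $V$ by $(Sy)_0=0$ and $(Sy)_\ell=B_\ell y_{\ell-1}$. For a constant $c_0\le1/10$, write
\[
(I-c_0S)^\top(I-c_0S)=\Gamma+\sum_{\ell=1}^LE_\ell .
\]
Here $\Gamma$ is diagonal, equal to $1+c_0^2$ on $I_0,\dots,I_{L-1}$ and to $1$ on $I_L$. The matrix $E_\ell$ is supported on the blocks $\ell-1$ and $\ell$, where it equals
\[
\begin{pmatrix}c_0^2(B_\ell^\top B_\ell-I)&-c_0B_\ell^\top\\-c_0B_\ell&0\end{pmatrix}.
\]
It depends on $A_\ell$ alone. Let $\Lambda=T_0\Gamma^{-1}$ on $V$, a diagonal matrix with entries of order $M^{-t}$. Define $T=T_0$ on $V^\perp$, and on $V$
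\[
T=\Lambda^{1/2}(I-c_0S)^\top(I-c_0S)\Lambda^{1/2}=T_0+\sum_{\ell=1}^L\Lambda^{1/2}E_\ell\Lambda^{1/2}.
\]
This operator is self-adjoint and nonnegative. Since $\|S\|_\op\le3$, we have $\|\sum_\ell E_\ell\|_\op\le7c_0$. All frequencies of $V$ lie in $\mathcal{B}$, so $\|(T-T_0)h\|_{a+t}\le Cc_0\|h\|_a$ for $a\in[-t,s]$. We fix $c_0$ with $Cc_0\le1/4$. By \eqref{T0}, $T$ then satisfies \eqref{link} with $\kappa=4$.

Let $y=(v_0,c_0v_1,\dots,c_0^Lv_L)$ and $y_0=(v_0,0,\dots,0)$. Then $(I-c_0S)y=y_0$ and $S^\top y_0=0$. Set
\begin{equation}\label{phi}
\vphi=\beta\Lambda^{-1/2}y,\qquad\beta=c_1M^{-s-t/2}m^{-1/2}.
\end{equation}
It follows that $r=T\vphi=\beta\Lambda^{1/2}y_0$, which does not depend on the matrices. Since $\|y\|\le2\sqrt m$, a small constant $c_1$ ensures $\|\vphi\|_s\le1$. Also $\|r\|_\infty\le CM^{d/2-s-t}\le1$.

\medskip\noindent\emph{Step 3: the law of the data.} Let $u_\ell(x,w)$ be the kernel of $\Lambda^{1/2}E_\ell\Lambda^{1/2}$. We claim that the event
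\[
\Omega=\Bigl\{\|\vphi\|_\infty\le1,\ \ \max_\ell\|u_\ell\|_\infty\le\frac1{2L}\Bigr\}
\]
has probability at least $3/4$. Outside an event of probability $Le^{-m/2}$, we have $B_\ell=A_\ell/\sqrt m$ for all $\ell$. For fixed unit vectors $f,f'$, the Gaussian tail bound and Bernstein's inequality show that
\[
|f^\top A_\ell f'|/\sqrt m\qquad\text{and}\qquad|f^\top(A_\ell^\top A_\ell/m-I)f'|
\]
are at most $m^{-1/2}\log M$, except with probability $Ce^{-c\log^2M}$. For each $x$, the vector $\Lambda^{1/2}(e_k(x))_k$ has squared norm at most $CmM^{-t}$ on each block. A union bound over $\ell$ and a grid of $\TT^{2d}$ gives, with probability tending to one as $M\to\infty$,
\[
\max_\ell\|u_\ell\|_\infty\le CM^{-t}\sqrt m\log M\le\frac1{2L}.
\]
The last inequality uses $t>d/2$.

Next, given $v_{\ell-1}$, the vector $A_\ell v_{\ell-1}/\sqrt m$ is centered Gaussian with covariance at most $9^{\ell-1}I$. Substituted for $v_\ell$ in \eqref{phi}, it contributes to $\vphi(x)$ a $C(3c_0)^\ell M^{-s}$-sub-Gaussian term. The same bound holds for $\ell=0$. Another union bound gives $\|\vphi\|_\infty\le CM^{-s}\log M\le1$ with probability tending to one. The claim follows.

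To define the data on the whole probability space, let $\bar u_\ell$ be the $L^2$ projection of $u_\ell$ on the convex set $\{u\in V\otimes V:\|u\|_\infty\le1/(2L)\}$. Give each individual an independent label, uniform on $\{1,\dots,L\}$. For an individual with label $\ell$, draw $(X,W)$ from the density
\[
f_0(x-w)+L\,\bar u_\ell(x,w),
\]
and draw $Y$ with $\E(Y|X,W)=r(W)$. This density is nonnegative. Its marginals are uniform because $V$ is orthogonal to the constants. On $\Omega$ we have $\bar u_\ell=u_\ell$. Given $v_0$ and the matrices, the records are then i.i.d., and $(X,W)$ has density $f_0+\sum_\ell u_\ell$. Their law thus belongs to $\cP_+$, with operator $T$ and structural function \eqref{phi}.

\medskip\noindent\emph{Step 4: round elimination.} Condition on $v_0$ and the labels. The law of a record with label $\ell$ depends only on $A_\ell$. The map $B_\ell\mapsto E_\ell$ is $C$-Lipschitz on $\{\|B\|_\op\le3\}$, and the $L^2$ norm of a kernel is the Frobenius norm of its matrix. Projections on convex sets are $1$-Lipschitz. Hence this law is $\eta$-Lipschitz in $A_\ell$ for total variation, with
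\[
\eta=CLM^{-t}m^{-1/2}.
\]
Lemma~\ref{l:info}, applied to $\theta=(A_1,\dots,A_L)$, gives the hypothesis of Lemma~\ref{l:rounds} with $\cI=4N\eta^2$. Let $\cF$ be generated by $v_0$, the labels and the transcript. We obtain
\begin{align*}
\frac1m\,\E\,\cW^2\bigl(\Law(v_L|\cF),\gamma_m\bigr)
&\le2\cdot9^{R+1}\Bigl(\frac1m+\frac{\cI}{m^2}\Bigr)\\
&\le C9^R\bigl(LM^{-d}+L^5NM^{-2t-3d}\bigr)\\
&\le C9^R(R+1)^5C_*^{-R}.
\end{align*}
For large $C_*$ this is at most $1/200$ for every $R\ge1$.

Given an estimator $\hat\vphi$, let $\hat v$ be its block of coefficients on $I_L$, multiplied by $\beta^{-1}c_0^{-L}\Lambda^{1/2}$. By \eqref{phi},
\[
\|\hat\vphi-\vphi\|\ge c\,c_0^LM^{-s}\,\|\hat v-v_L\|/\sqrt m .
\]
By Lemma~\ref{l:noest} and Step 3, with probability at least $1/2$ both $\Omega$ and $\|\hat v-v_L\|\ge\sqrt m/2$ hold. Therefore
\[
\sup_{P\in\cP_+}\E_P\|\hat\vphi-\vphi\|^2\ge\E\bigl[\|\hat\vphi-\vphi\|^2\mathbf{1}_\Omega\bigr]\ge c\,c_0^{2L}M^{-2s}\ge c\,e^{-CR}N^{-\frac{2s}{2t+3d}} .
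\]
Together with Step 1, this proves the theorem.\hfill$\Box$

\bigskip\noindent
\textsc{Proof of Corollary~\ref{c:rates}.} The risk $\cR_R$ is nonincreasing in $R$. All the lower bounds come from Theorem~\ref{t:lower}, since $e^{-CR}=N^{-o(1)}$ when $R=o(\log N)$. The upper bounds in (a), (b) and the last assertion come from Theorem~\ref{t:upper}(ii). Those in (c) come from parts (iii) and (iv).\hfill$\Box$

\end{document}
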